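# The price of held-out evaluation in learned new-physics searches: a sharp quadratic law in the Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned search for new physics can score its fit on the data that produced it, or on held-out data, as in the cross-fitted test of Lei. We determine how much power the second choice can cost when both use the same learner. We work in the Gaussian large-count limit, with a known Reference, a fixed number of folds and a relatively bounded variance correction. The learner exactly maximizes the likelihood over a family of shapes with free amplitude, possibly with a lasso-type penalty. Suppose the in-sample test detects every shape in the family at ideal significance $r$. Then the cross-fitted test does so at $Cr^2$, and an explicit ensemble of $B$ fits per fold does so at $C(r+r^2/\sqrt B)$. The constant depends on neither the family nor the dimension. An example shows that both orders are optimal. At a threshold valid for all learners, its lower bound holds for arbitrary processing of $B$ black-box fits. If the in-sample statistic has a $\chi^2$ null distribution, one fit per fold loses only a constant factor.

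## 1 Introduction

A model-independent search fits a flexible departure from the Reference model and then decides whether the fit is significant. The New Physics Learning Machine (NPLM) [2] uses the maximized likelihood ratio, computed on the training data. Lei [1] instead evaluates the fitted departure, called the witness, on held-out events. This avoids a $\chi^2$ calibration and costs one fit per fold.

The effect on power is disputed. Ref. [3] found that a train–test split weakens NPLM, and Ref. [4] also attributes a loss to $K$-folding. Ref. [1] argues that cross-fitting recovers the loss, since every event is eventually evaluated. Its numerical comparisons go both ways, and it proves no power guarantee. It does observe that the two methods can be run with one learner, which isolates the question we study: what does held-out evaluation itself cost?

We answer it for exact likelihood fits with free amplitude, in the Gaussian limit with a known Reference and a fixed number of folds. Section 2 gives the conditions. Signal strength is measured by the significance that an analyst who knew the signal would obtain. Suppose the in-sample test detects every shape that the learner can fit at strength $r$.

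- *One fit per fold.* The cross-fitted test detects them at strength $Cr^2$. If the in-sample statistic follows a $\chi^2$ law under the null, $Cr$ suffices.
- *Several fits per fold.* An ensemble of $B$ fits, which also uses two null quantiles of the in-sample statistic, detects them at strength $C(r+r^2/\sqrt B)$.
- *Both orders are attained.* In an explicit family the test of Ref. [1] is asymptotically correctly calibrated and needs strength of order $r^2$. At a threshold valid for all learners, no procedure using $B$ black-box fits improves on the order $r+r^2/\sqrt B$.

Luminosity is proportional to squared strength. An in-sample requirement $L=r^2$ therefore becomes, in the worst case, a held-out requirement of order $L+L^2/B$.

The closest earlier results concern regular models or specially designed witnesses. Refs. [5, 6] analyze split and cross-fitted likelihood ratios in parametric models. Refs. [7, 8] construct held-out tests that attain minimax rates for particular classes, in some cases up to logarithms. Here the learner is given, and the loss can be unbounded.

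The mechanism is superconcentration [9]: a maximum can be nearly constant while its maximizer is chaotic. The in-sample test pays for the fluctuations of the maximum, and the held-out test for those of the maximizer. Our example uses equicorrelated Gaussian variables, whose maximum is well known to have small variance [10]. Our ensemble combines bagging [11] with an interpolation between null and observed data, a device also used to turn tests into learners [12].

Section 2 defines the two tests. Sections 3 and 4 give the guarantees, Section 5 the example, and Section 6 the limitations. The proofs are in the appendices.

## 2 Statistical setup

**Data.** With $p$ bins, large counts and a known Reference, the standardized residuals of the $K\ge2$ folds have the limiting form
$$x_k=\frac{a}{\sqrt K}\,\theta+g_k,\qquad g_1,\dots,g_K\ \text{independent }N(0,I_p).$$
All results are stated in this model. The unit vector $\theta$ is the signal shape, and $a\ge0$ is its *strength*, or ideal significance. The null hypothesis is $a=0$. The full data and the training data of fold $k$ are summarized by
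$$x=\frac1{\sqrt K}\sum_jx_j,\qquad y_k=\frac1{\sqrt{K-1}}\sum_{j\ne k}x_j .$$
They have identity covariance and means $a\theta$ and $a\sqrt{1-1/K}\,\theta$. Below, $g$ denotes a standard Gaussian vector.

**Learner.** Let $T$ be a compact set of unit vectors, the *templates*, and let $u\mapsto b_u$ be continuous. Given $y$, the learner maximizes the penalized log-likelihood ratio $c\langle u,y\rangle-c^2/2-c\,b_u$ over $u\in T$ and $c\ge0$. Put
$$h(y)=\max_{u\in T}\{\langle u,y\rangle-b_u\},$$
and let $\hat u(y)$ be a measurable maximizer. The fitted departure is $h(y)_+\hat u(y)$. By one *fit* we mean one evaluation of the pair $(h,\hat u)$.

This covers template scans and networks with a free output scale, when fitted exactly. It also covers lasso dictionaries with unpenalized blocks, with the penalty fixed in units of the noise. The function $h$ is convex and 1-Lipschitz. Its gradient is $\hat u$ almost everywhere, so its level sets have measure zero.

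**In-sample test.** The NPLM statistic is $t=h(x)_+^2$. Let $q_0$ and $q_1$ be the 55% and 95% quantiles of $h(g)$, and define the *null spread*
$$\delta=q_1-q_0>0 .$$
We assume $q_1\ge0$, which is automatic without a penalty. The exactly calibrated 5% test then rejects when $h(x)>q_1$. A test *reaches* $\theta$ at strength $a$ if its power there is at least 0.95.

**Cross-fitted test.** A witness $\phi_k\in\mathbb R^p$ is computed from $y_k$ and independent randomness. The statistic of Ref. [1] becomes
$$Z=\frac{K^{-1/2}\sum_k\langle\phi_k,x_k\rangle}{\sqrt{V_0+V_{\rm fit}}},\qquad V_0=\frac1K\sum_k|\phi_k|^2,$$
with $0/0=0$, and the test rejects when $Z>z$. The *shared fit* is
$$\phi_k=\sqrt{K/(K-1)}\;h(y_k)_+\,\hat u(y_k).$$
We assume throughout that, for a constant $\kappa$,
$$0\le V_{\rm fit}\le\kappa(1+V_0).\tag{V}$$
This includes the uncorrected statistic. For finite $T$ it also includes the correction of Ref. [1]: only the amplitude is free, and that correction is at most $\sum_{j\ne k}\langle\hat u(y_j),\hat u(y_k)\rangle^2/(K-1)^2\le2$.

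**Thresholds.** Write the standardized statistic of fold $k$ as
$$\xi_k=\frac{\langle\phi_k,x_k\rangle}{|\phi_k|}=\mu_k+\varepsilon_k,\qquad \mu_k=\frac a{\sqrt K}\frac{\langle\theta,\phi_k\rangle}{|\phi_k|},$$
with all terms zero if $\phi_k=0$. Given a nonzero $\phi_k$, the variable $\varepsilon_k$ is standard normal. Cauchy–Schwarz gives
$$Z\le|\mu_+|+|\varepsilon|,\qquad \mathbb E|\varepsilon|^2\le K.\tag{1}$$
Hence $z_K=\sqrt{20K}$ gives size at most 5% for every learner. In the other direction, (V) gives
$$Z\ge\frac{\min_k\xi_k}{\sqrt{1+2\kappa}}\qquad\text{if }V_0\ge1\text{ and }\min_k\xi_k\ge0 .\tag{2}$$
Our guarantees hold for any fixed $z$, including $1.645$, $5$ and $z_K$. The constant $C$ depends only on $K$, $z$ and $\kappa$.

## 3 The test with a shared fit

### 3.1 What is guaranteed

**Theorem 1.** *In the setting of Section 2, use the shared fit.*

*(a) If the in-sample test reaches a unit vector $\theta$ at strength $r$, the cross-fitted test reaches it at every strength $a\ge Cr(1+1/\delta)$.*

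*(b) If the in-sample test reaches every template at strength $r$, the cross-fitted test reaches every template at every strength $a\ge Cr^2$.*

In (a) the signal need not be a template. If $t$ is $\chi^2_d$ under the null, then $\delta$ is positive for each $d$ and tends to about $1.07$ as $d\to\infty$. It is therefore bounded below, and (a) gives a constant-factor loss for every $d$.

Part (b) follows from (a) and the next lemma.

**Lemma 2.** *If some test of size at most 5%, based on $x$, reaches every template at strength $r$, then $\delta\ge10^{-4}/r$.*

The classical anti-concentration bounds [13–15] involve the dimension, the number of templates or the expected maximum. None of these is controlled by $r$. Appendix B proves the form we need, combining Nazarov's prism argument [14] with the Maurey–Pisier rotation [16].

### 3.2 The opposite comparison

For learners that treat excesses and deficits alike, held-out evaluation cannot produce an unbounded significance where the in-sample test fails.

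**Proposition 3.** *Suppose $T=-T$ and $b_{-u}=b_u$. If the in-sample test does not reach $\theta$ at strength $a$, the shared fit has $\mathbb EZ_+\le23K^{3/2}$ there.*

## 4 Ensemble witnesses

Averaging fits can cancel their chaotic part. We fit diluted copies of the training data and keep the templates whose in-sample statistic lies between $q_0$ and $q_1$. Their average estimates the gradient of a smoothed function with range $\delta$. That gradient has norm $O(\delta)$, whereas each template has norm one.

**One round.** Given data $y$, an integer $J\ge1$ and a dilution $\lambda\le1/20$, proceed as follows.

1. Draw, all independently, standard Gaussian vectors $G_0,\dots,G_J$, numbers $\omega_1,\dots,\omega_J$ uniform on $[0,\lambda]$, and fair coins $\zeta_1,\dots,\zeta_J\in\{0,1\}$.
2. Put $Y(\omega)=\omega y+\sqrt{1-\omega^2}\,G_0$ and $Q_j=(Y(\omega_j)+G_j)/\sqrt2$.
3. Form
$$\Psi=\sum_{j=1}^J\zeta_j\,\mathbf 1\{q_0<h(Q_j)\le q_1\}\,\hat u(Q_j).$$
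4. Return the candidate $\hat u\big((Y(\lambda)+G_1)/\sqrt2\big)$ and, if $\Psi\neq0$, the candidate $\Psi/|\Psi|$.

**The witness.** Split $y_k$ into $n+1$ independent parts of equal strength, by appending $n$ independent noise vectors and rotating. Run one round on each of the first $n$ parts. Among the candidates and their negatives, choose the one with the largest inner product with the last part. This takes $n(J+1)$ fits. It uses $q_0$ and $q_1$, but not the shape or strength of the signal.

**Theorem 4.** *In the setting of Section 2, for every $B\ge1$ there is a witness that uses at most $B$ fits per fold and has the following properties.*

*(a) If the in-sample test reaches a unit vector $\theta$ at strength $r$, the cross-fitted test reaches it at every strength $a\ge Cr\big(1+1/(\delta\sqrt B)\big)$.*

*(b) If the in-sample test reaches every template at strength $r$, the cross-fitted test reaches every template at every strength*
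$$a\ge C\Big(r+\frac{r^2}{\sqrt B}\Big).$$

*The witness is the shared fit when $B$ is below a constant. Otherwise it is the ensemble above, with parameters depending only on $B,\delta,K,z,\kappa$.*

## 5 A benchmark that attains the bounds

### 5.1 Setup

Let $e_0,\dots,e_M$ be orthonormal, and set
$$\rho=(\log M)^{-1/2},\qquad r=4/\sqrt\rho,\qquad u_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i .$$
Take $T=\{\pm u_1,\dots,\pm u_M\}$ and no penalty. Each template is a resonance at one of $M$ positions, accompanied by a weak deformation common to all of them. The signals are templates, so the learner is correctly specified.

The family can also be realized by a single neuron. For features $v$ uniform on $\{0,1\}^d$, take $\sqrt\rho+\sqrt{1-\rho}\cos(\pi w\cdot v)$ with nonzero weights $w\in\{0,1\}^d$. Then $M=2^d-1$ and $r\asymp d^{1/4}$.

### 5.2 Validity and power

**Theorem 5.** *Fix $K$ and let $M$ be sufficiently large.*

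*(a) The in-sample test reaches every template at strength $r$. No test of size at most 5% does so at a strength $a\le r/4$.*

*(b) Use the shared fit, with $0\le V_{\rm fit}\le2$. If $\theta\in T$ and $16a/r^2\to c\in[0,1]$ as $M\to\infty$, then $Z\rightsquigarrow N(c,1)$.*

*(c) Let $1\le B\le r^2$, $a\le r^2/(16\sqrt B)$ and $z\ge z_K$. Suppose each witness is a linear combination of at most $B$ templates, chosen from the training data in any way. Then the power is at most $0.1$ for some $\theta\in T$.*

*(d) Let $B,a,z$ be as in (c), and let $p$ be sufficiently large given $M$. Suppose each witness is an arbitrary vector, computed by a procedure that sees the templates only through at most $B$ fits at adaptively chosen inputs. Then there is a rotation of $T$, and a signal in it, for which the power is at most $0.1$.*

Taking $a=0$ in (b) shows that the analytic calibration of Ref. [1] is asymptotically exact here. Pseudo-experiments cannot restore the power: at $a=r^2/16$, every threshold of size at most 5% has limiting power below $0.26$. The ratio of required luminosities is thus of order $r^2$, or $\sqrt d$ for the neuron.

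Parts (c) and (d), together with (a), match Theorem 4(b) for every $B$. In (d) the procedure may know $q_0$, $q_1$ and $r$, which are unchanged by rotation.

## 6 Discussion

**What the bounds say.** Evaluating every event does not make a held-out test as efficient as an in-sample one. In the benchmark, all templates respond slightly to the signal. Their maximum registers this common response, while each fitted template consists mostly of a wrongly placed resonance. Order $r^2$ fits per fold are enough to make the loss a constant factor, and in the worst case this many are needed.

The null spread $\delta$ gives a sufficient condition for one fit to be enough. It involves no extreme quantile. The condition holds in the $\chi^2$ regime and can fail outside it, which is where Ref. [1] offers new freedom in choosing the learner.

**Limitations and outlook.**

- *The model.* We do not treat small counts, estimated nuisances or a finite Reference sample.
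- *The learner.* The guarantees need exact maximization and a free amplitude. They do not cover early stopping or clipped output weights, and so do not explain the numerical results of Ref. [1].
- *Constants.* They depend on $K$ and are not optimized. The gap in the example grows slowly with $M$.
- *Thresholds.* The lower bound for the shared fit covers every valid threshold. Those for arbitrary witnesses are stated at $z\ge z_K$.

## Appendix A. Proofs of the guarantees

We use two standard facts.

- If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$. If also $P(f(g)\ge m)\ge1/2$, then $P(f(g)<m-L\tau)\le e^{-\tau^2/2}$.
- If $0\le f\le c$, then $y\mapsto\mathbb Ef(y+g)$ is smooth, with gradient of norm at most $c/\sqrt{2\pi}$.

### A.1 Proof of Theorem 1

Let $s=a\sqrt{1-1/K}$ and $\Lambda=\delta(s/r-1)$. For $C\ge\sqrt2$, the hypothesis in (a) gives $\Lambda\ge C/\sqrt2$.

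The event $\{h(g)\le q_0,\ h(r\theta+g)>q_1\}$ has probability at least $1/2$. On it, convexity along the line and $q_1\ge0$ give
$$h(s\theta+g)-h(g)\ge\Lambda,\qquad h(s\theta+g)\ge\Lambda .$$
Both left sides are 2-Lipschitz in $g$. So both are at least $\Lambda-2\tau$ with probability at least $1-2e^{-\tau^2/2}$.

Using $\hat u(s\theta+g)$ as a competitor in the maximum defining $h(g)$ gives
$$s\langle\theta,\hat u(s\theta+g)\rangle\ge h(s\theta+g)-h(g).$$
Thus, if $\Lambda\ge2\tau+1$, then with probability at least $1-3Ke^{-\tau^2/2}$ we have $V_0\ge1$ and
$$\min_k\xi_k\ge\frac{\Lambda-2\tau}{\sqrt{K-1}}-\tau .$$
Choose $\tau$ to make this probability 0.95, and then choose $C$ using (2). This proves (a). Part (b) follows from Lemma 2, since $r\ge1$ by the Neyman–Pearson lemma. ∎

### A.2 Proof of Proposition 3

The case $a=0$ follows from (1), so let $a>0$ and keep the notation $s$. Both $\{h(a\theta+g)\le q_1\}$ and $\{h(g)\ge q_1\}$ have probability at least 0.05. Chebyshev's inequality gives $\mathbb Eh(a\theta+g)-\mathbb Eh(g)\le2\sqrt{20}<9$.

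The function $s\mapsto\mathbb Eh(s\theta+g)$ is even and convex, so it is smallest at zero. Hence $\Delta=h(a\theta+g)-h(s\theta+g)$ has mean at most 9 and variance at most 4, and $\mathbb E\Delta_+\le11$.

Convexity gives $(a-s)\langle\theta,\hat u(s\theta+g)\rangle\le\Delta$, and $a-s\ge a/(2K)$. Therefore $\mathbb E(\mu_k)_+\le22\sqrt K$, and (1) finishes the proof. ∎

### A.3 Proof of Theorem 4

Put $\eta=\min(1,\delta\sqrt J)$. Consider one round on $y=s\theta+g$, and suppose $r':=\lambda s/\sqrt2\ge r$. We claim that, for an absolute constant $c>0$, with probability at least $c$ some candidate $\phi$ satisfies
$$s|\langle\theta,\phi\rangle|\ge c\,\eta/\lambda .\tag{3}$$

1. *Large slopes.* Let $m=J\delta/r'$, so that $sm=\sqrt2J\delta/\lambda$. The single-fit candidate has the law of $\hat u(r'\theta+g)$. It proves the claim unless
$$P\big(\langle\theta,\hat u(r'\theta+g)\rangle>m\big)<0.1,\tag{4}$$
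which we now assume.

2. *The mean overlap.* Let $F=\min\{(h-q_0)_+,\delta\}$ and $\bar F(w)=\mathbb EF((w+G_1)/\sqrt2)$. Then $\nabla F=\mathbf 1\{q_0<h\le q_1\}\hat u$ almost everywhere, and $|\nabla\bar F|\le\delta/\sqrt{2\pi}$. Given $\mathcal G=(y,G_0)$, the variables $X_j=\langle\theta,\nabla F(Q_j)\rangle$ are i.i.d. with mean
$$\nu=\frac{\sqrt2}\lambda\int_0^\lambda\langle\theta,\nabla\bar F(Y(\omega))\rangle\,d\omega .$$
With $\omega=\sin\alpha$ we have $dY/d\alpha=s\theta\cos\alpha+W_\alpha$. Here $W_\alpha=g\cos\alpha-G_0\sin\alpha$ is standard Gaussian and independent of $Y(\sin\alpha)$. Integration gives
$$\Delta:=\bar F(Y(\lambda))-\bar F(G_0)=r'\nu+H,\qquad \mathbb E|H|\le\frac{\delta\arcsin\lambda}{\sqrt{2\pi}}\le0.05\,\delta .$$
By convexity, $h(r'\theta+g)>q_1$ whenever $h(g)\le q_1<h(r\theta+g)$, an event of probability at least 0.9. Also $\mathbb EF(g)\le0.45\delta$. Hence $\mathbb E\Delta\ge0.45\delta$.

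3. *Truncation.* Let $\nu_>=\mathbb E[X_1\mathbf 1\{X_1>m\}\mid\mathcal G]$. The vector $Q_1$ has the law of $w\theta+g$ with $w$ uniform on $[0,r']$. Along this line the slope of $h$ is nondecreasing. The set where it exceeds $m$ is an interval on which $F$ rises by at most $\delta$, and it is empty unless the slope at $r'$ exceeds $m$. So (4) gives $r'\,\mathbb E\nu_>\le0.1\delta$.

   The truncated mean $\nu'=\mathbb E[X_1\mathbf 1\{|X_1|\le m\}\mid\mathcal G]$ satisfies
$$r'\nu'\ge\Delta-|H|-r'\nu_> .$$
The right side is at most $\delta$ and has mean at least $0.3\delta$. It is therefore at least $0.2\delta$ with probability at least $1/8$. Fix such a $\mathcal G$, so that $J\nu'\ge m/5$.

4. *Sampling.* The sum $S'=\sum_j\zeta_jX_j\mathbf 1\{|X_j|\le m\}$ has independent terms bounded by $m$, and mean at least $m/10$. Its fourth central moment is at most $3(\operatorname{Var}S')^2+4m^2\operatorname{Var}S'$. Hence $\mathbb ES'^4$ is at most an absolute multiple of $(\mathbb ES'^2)^2$. The Paley–Zygmund inequality for $S'^2$ gives $P(|S'|\ge m/20)\ge c_0$, with $c_0>0$ absolute.

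   If no $|X_j|$ exceeds $m$, then $\langle\theta,\Psi\rangle=S'$. If some $|X_j|$ does, at least one of the two values of $\zeta_j$ makes $|\langle\theta,\Psi\rangle|>m/2$. Thus $P(|\langle\theta,\Psi\rangle|\ge m/20)\ge c_0/2$.

5. *The norm.* Since $|\mathbb E[\nabla F(Q_j)\mid\mathcal G]|\le\delta$, we have $\mathbb E[|\Psi|^2\mid\mathcal G]\le J+J^2\delta^2$. By Markov's inequality, $|\Psi|^2\le4(J+J^2\delta^2)/c_0$ except with probability $c_0/4$. The claim (3) follows, because
$$\frac{sm}{\sqrt{J+J^2\delta^2}}\ge\frac\eta\lambda .$$

6. *Selection.* Each part of $y_k$ has strength $s=a\sqrt{(1-1/K)/(n+1)}$. Some round satisfies (3) except with probability $(1-c)^n$. The last part estimates $s\langle\theta,\phi\rangle$ to within $\tau$ for all candidates, except with probability $4ne^{-\tau^2/2}$. On these events the chosen unit vector has $s\langle\theta,\phi_k\rangle\ge c\eta/\lambda-2\tau$.

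   Choose $n$ and then $\tau$, depending only on $K$, so that these events and $\varepsilon_k\ge-\tau$ hold in all folds with probability 0.95. Set $\lambda=\eta/C_1$ with $C_1\ge\max(20,2\tau/c)$. Then $V_0=1$ and $\min_k\xi_k\ge(cC_1-2\tau)/\sqrt K-\tau$. By (2), a large enough $C_1$ gives $Z>z$. The requirement $r'\ge r$ holds for every $a\ge Cr/\eta$.

For $B\ge2n$ take $J=\lfloor B/n\rfloor-1$, which is at least $B/(3n)$. For $B<2n$ use Theorem 1(a). This proves (a), and Lemma 2 gives (b). ∎

## Appendix B. The null spread

We prove Lemma 2, first for finite $T$. Let $\gamma$ be the standard Gaussian density. For a polyhedron $\mathcal P=\{x:\langle u,x\rangle\le\beta_u\text{ for all }u\in T\}$, with faces $F_u=\mathcal P\cap\{\langle u,x\rangle=\beta_u\}$, define the surface integral
$$\Gamma(\mathcal P)=\sum_u\int_{F_u}\gamma .$$
Let $\Gamma_*\le|T|$ be its supremum over all offsets $\beta$. By the coarea formula, the density of $h(g)$ is at most $\Gamma_*$. We show that $\Gamma_*\le4000r$.

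1. *Two inequalities.* Let $D$ be a compact convex subset of the ball of radius 2. Put $N(u)=\max_{v\in D}\langle v,u\rangle$, attained at $v_u$. The set $F_u+v_u$ lies in the corresponding face of the polyhedron with offsets $\beta_u+N(u)$. Therefore
$$\sum_u\int_{F_u}e^{-\langle v_u,x\rangle}\gamma(x)\le e^2\,\Gamma_* .\tag{5}$$

   Suppose also that $0\in D$. For $N(u)>0$ consider the prism $\{x+sv_u:x\in F_u,\ s>0\}$. At its point $w=x+sv_u$, the maximum of $(\langle u',w\rangle-\beta_{u'})/N(u')$ over those $u'$ with $N(u')>0$ equals $s$ and is attained at $u$. Two prisms can thus meet only within a hyperplane, so
$$\sum_uN(u)\int_{F_u}\int_0^\infty\gamma(x+sv_u)\,ds\le1 .$$
For $s\le1/(\langle v_u,x\rangle_++2)$ the integrand is at least $\gamma(x)/e$. Hence
$$\sum_u\int_{F_u}\frac{N(u)}{\langle v_u,x\rangle_++2}\,\gamma(x)\le e .\tag{6}$$

2. *Rotation.* Choose $\mathcal P$ with $\Gamma:=\Gamma(\mathcal P)\ge\Gamma_*/2$. Let $(X,U)$ have density $\gamma(x)/\Gamma$ on $F_u\times\{u\}$, and let $G$ be an independent standard Gaussian. For $0\le\alpha\le\alpha_0=1/50$ put
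$$Y=X\sin\alpha+G\cos\alpha,\qquad W=X\cos\alpha-G\sin\alpha=dY/d\alpha .$$
For each $y$, the set $\{w:y\sin\alpha+w\cos\alpha\in\mathcal P\}$ is a polyhedron with normals in $T$. Call its faces $F_u^y$. Rotation invariance of $\gamma\otimes\gamma$ gives, for $f\ge0$,
$$\mathbb Ef(Y,W,U)=\frac1{\Gamma\cos\alpha}\int\gamma(y)\sum_u\int_{F_u^y}f(y,w,u)\,\gamma(w)\,dw\,dy .$$
We may therefore apply (5) and (6) with $D$ depending on $y$. Write $v=v_U$. Jensen's inequality and $e^{w_-}\le1+e^{-w}$ turn (5) into the first bound below, and (6) gives the second when $0\in D$:
$$\mathbb E\langle v,W\rangle_-\le\log\Big(1+\frac{2e^2}{\cos\alpha}\Big)\le3,\qquad \mathbb E\frac{N(U)}{\langle v,W\rangle_++2}\le\frac3\Gamma .\tag{7}$$

3. *A convex acceptance region.* The likelihood ratio of $rU+G$ against $G$ is convex. Let $A$ be the convex set where it is at most one. The hypothesis and the Neyman–Pearson lemma give $P(G\notin A)+P(rU+G\in A)\le0.1$.

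   Put $\psi(y)=P((y+g)/\sqrt2\in A)$ and $R=\sqrt2r$. Then $|\nabla\psi|\le0.4$. Also $\psi$ is log-concave, since convolution preserves log-concavity [17]. We have $\mathbb E[1-\psi(G)]+\mathbb E\psi(G+RU)\le0.1$, so with probability at least 0.6,
$$\psi(G)\ge3/4,\qquad\psi(G+RU)<1/4 .\tag{8}$$

   Let $\mathcal C=\{\psi\ge1/4\}$. If $\psi(y)\ge1/2$, this closed convex set contains the ball of radius $1/2$ about $y$. For such $y$ take
$$D(y)=\{v:\langle v,w-y\rangle\le1\text{ for all }w\in\mathcal C\},$$
and otherwise take $D(y)=\{0\}$. In the first case $N(u)=1/\ell(y,u)$, where $\ell(y,u)=\sup\{s\ge0:y+su\in\mathcal C\}$.

4. *A good event.* Applying the first bound in (7) to the singletons $\{\pm5\nabla\psi(y)\}$ gives $\mathbb E|\langle\nabla\psi(Y),W\rangle|\le6/5$. From now on $v$ refers to the sets $D(y)$ of Step 3. By Markov's inequality, with probability at least $0.6-4.8\alpha_0-6\alpha_0>1/3$, we have (8) and
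$$\int_0^{\alpha_0}|\langle\nabla\psi(Y),W\rangle|\,d\alpha\le\tfrac14,\qquad\int_0^{\alpha_0}\langle v,W\rangle_-\,d\alpha\le\tfrac12 .$$
On this event $\psi(Y)\ge1/2$ throughout, and $\ell=\ell(Y,U)$ starts at a value at most $R$.

5. *The distance to the boundary.* A closed convex set contains a ray in a given direction from all of its points or from none. So on the good event $\ell(\cdot,U)$ is finite on $\mathcal C$. It is concave, and hence locally Lipschitz in the interior. For $y'\in\mathcal C$, applying the definition of $D(y)$ to $w=y'+\ell(y',U)U$ gives
$$\ell(y',U)\le\ell(y,U)\,\big(1-\langle v,y'-y\rangle\big).$$
Consequently $d\ell/d\alpha=-\ell\langle v,W\rangle$ for almost every $\alpha$. It follows that $\ell\le Re^{1/2}<2R$ and
$$\int_0^{\alpha_0}\ell\,\big(\langle v,W\rangle_++2\big)\,d\alpha\le R+\int_0^{\alpha_0}\ell\langle v,W\rangle_-\,d\alpha+4R\alpha_0\le3R .$$
By Cauchy–Schwarz, on the good event,
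$$\int_0^{\alpha_0}\frac{N(U)}{\langle v,W\rangle_++2}\,d\alpha\ge\frac{\alpha_0^2}{3R}.$$
Taking expectations and using (7) gives $\alpha_0^2/(9R)\le3\alpha_0/\Gamma$. Thus $\Gamma_*\le2700R\le4000r$.

For compact $T$, the function $h$ is a pointwise limit of maxima over finite subsets, each of which satisfies the hypothesis. Fatou's lemma gives $0.4=P(q_0<h(g)<q_1)\le4000\,r\delta$. ∎

## Appendix C. Proof of Theorem 5

A final subscript $i$ denotes the coordinate along $e_i$. We write $x^{(i)}$ for that coordinate of the full data. Recall that $r^2/16=1/\rho=\sqrt{\log M}$.

### C.1 The in-sample test

The maximum of $M$, or of $M-1$, independent standard normals is $m_M+O_P(\rho)$, for a deterministic $m_M\sim\sqrt{2\log M}$. Under the null, therefore,
$$h(x)=\sqrt{1-\rho}\,m_M+\sqrt\rho\,|x^{(0)}|+O_P(\rho),$$
so $q_1=\sqrt{1-\rho}\,m_M+\sqrt\rho\,\big(\Phi^{-1}(0.975)+o(1)\big)$.

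By symmetry take $\theta=u_1$. At strength $r$ we have $x^{(0)}\sim N(4,1)$ and $h(x)\ge\sqrt\rho\,x^{(0)}+\sqrt{1-\rho}\max_{i\ge2}x^{(i)}$. The limiting power is at least $\Phi(2.04)>0.95$.

For $a\le r/4$, the uniform mixture of the signals $au_i$ has $\chi^2$-divergence from the null at most $e^{a^2\rho}+e^{a^2}/M-1\le e-1+o(1)$. Its total variation distance from the null is then below 0.7, whereas size 0.05 and power 0.95 require 0.9. This proves (a).

### C.2 The shared fit

Again take $\theta=u_1$, and write $\hat u(y_k)=\sigma_ku_{i_k}$ with $\sigma_k=\pm1$. Then
$$\xi_k=\sqrt\rho\,\sigma_kx_{k,0}+\sqrt{1-\rho}\,\sigma_kx_{k,i_k}.$$

1. *Selected bins.* Choose $\tau$ with $2M\Phi(-\tau)=\log M$, so that $\tau^2\sim2\log M$. Call a bin $i\ge2$ *$k$-marked* if $|y_{k,i}|>\tau$. The index $i_k$ maximizes or minimizes $y_{k,i}$ over $i\geq1$, and $|y_{k,1}|\le(1+o_P(1))\sqrt{\log M}$. So both extreme bins are $k$-marked with probability tending to one.

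2. *Independence.* For $j\ne k$, the correlation of $y_{j,i}$ and $y_{k,i}$ is $\varrho=(K-2)/(K-1)<1$. A given bin has both marks with probability at most $4e^{-\tau^2/(1+\varrho)}=o(1/M)$.

   In every bin with exactly one mark $k$, replace $x_{k,i}$ by a fresh standard normal. Since $y_{k,i}$ does not involve $x_{k,i}$, this replacement preserves the Gaussian measure restricted to the $k$-marked event. The law of each bin thus changes by $o(1/M)$ in total variation, and that of the data by $o(1)$.

   With probability tending to one, neither data set has a bin with two marks. Their marks, marked values and fits then agree. In the new data the selected held-out entries are distinct fresh normals. Hence $(\sigma_kx_{k,i_k})_k\rightsquigarrow N(0,I_K)$.

3. *The mean.* We have $\sqrt\rho\,x_{k,0}=a\rho/\sqrt K+o_P(1)\to c/\sqrt K$. If $c>0$, then $\sqrt\rho\,y_{k,0}$ has a positive limit. The two extremes of $y_{k,i}$ differ in magnitude by $O_P(\rho)$, so $\sigma_k=1$ with probability tending to one. For every $c\in[0,1]$, the $\xi_k$ therefore converge jointly to independent $N(c/\sqrt K,1)$ variables.

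Finally, $h(y_k)/\sqrt{2\log M}\to1$ in probability. So $V_{\rm fit}$ is negligible and $Z=K^{-1/2}\sum_k\xi_k+o_P(1)$. This proves (b).

### C.3 Combinations of templates

Let $\theta=u_I$ with $I$ uniform, and let $\mathcal J_k$ be the set of at most $B$ indices used by $\phi_k$. Removing the mean along $e_I$ makes $y_k$ independent of $I$, and then $P(I\in\mathcal J_k)\le B/M$. The removed mean has square at most $(1-1/K)\log M$, so the likelihood ratio has second moment at most $M^{1-1/K}$. By Cauchy–Schwarz, under the true law,
$$P(I\in\mathcal J_k)\le\sqrt{BM^{-1/K}}=o(1).\tag{9}$$

If $I\notin\mathcal J_k$ and $|\mathcal J_k|=j$, the projection of $u_I$ onto the span of these templates has squared norm
$$\frac{\rho^2j}{1-\rho+\rho j}\le\rho^2B .\tag{10}$$
With probability tending to one, then, $|\mu|\le a\rho\sqrt B\le1$. For use in C.4 we need only $|\mu|\le1.1$. By (1), the power averaged over $I$ is at most
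$$\frac{K}{(z_K-1.1)^2}+o(1)<0.1 .$$
This proves (c).

### C.4 Black-box procedures

Rotate the templates and the data by an independent Haar orthogonal matrix $O$. Fix a fold, and express its training vector, the inputs to its fits and the returned templates in unrotated coordinates. Let $\mathcal V_j$ be the span of $y_k$ and of the first $j$ inputs and returned templates. Treat the witness as input number $B+1$.

Condition on $I$, $y_k$, the procedure's randomness and the restriction of $O$ to $\mathcal V_j$. Then $O$ is uniform among the orthogonal matrices with this restriction. This holds by induction, because each step reveals the image under $O$ or $O^\top$ of a vector determined by what is already revealed. So if the next input has a nonzero component orthogonal to $\mathcal V_j$, its direction $n_{j+1}$ is uniform on the unit sphere of $\mathcal V_j^\perp$.

The witness lies in $\mathcal E+\mathcal E'$. Here $\mathcal E$ is spanned by the returned templates, and $\mathcal E'$ by the orthonormal vectors $y_k/|y_k|$ and $n_j$. Let $p\to\infty$ with $M$ fixed. The projection of each $n_j$ onto $\operatorname{span}(e_0,\dots,e_M)$ has expected squared norm at most $(M+1)/(p-2B-1)$. The projection of $y_k/|y_k|$ also tends to zero in probability.

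This span contains both $\theta$ and $\mathcal E$. Hence the norm of the projection of $\theta$ onto $\mathcal E+\mathcal E'$ exceeds that onto $\mathcal E$ by $o_P(1)$, uniformly over procedures. The returned indices are functions of $y_k$ and independent randomness, so (9) and (10) still apply. For large $p$ we obtain $|\mu|\le1.1$ with probability tending to one as $M\to\infty$. The power averaged over $(O,I)$ is then below 0.1, which proves (d). ∎
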